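# Infinite games and probabilistic selection functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite product of selection functions needs a continuous outcome function. We show that over the probability monad measurability is enough, provided the selection functions are *calm*: they are continuous, and their relative entropy from a default choice is at most a constant times the variance of the outcome. Every finitely branching game with calm selection functions and bounded Borel outcomes in $\mathbb R^m$ has an equilibrium, obtained as a limit point of finite products.

We then prove three exact criteria. A bounded closed convex subset of a separable Banach space can serve as the outcome set if and only if it carries a bounded strongly convex function. For i.i.d. atomless noise of unbounded support, agent quantal response equilibria exist in all infinite multistage games with perfect recall, finitely many players, bounded branching and bounded Borel payoffs if and only if the noise has a square-integrable density. Finally, a convex lower semicontinuous control cost, paid at every move and vanishing at a default, guarantees exact subgame perfect equilibria in all such games with observed moves if and only if it dominates a positive multiple of relative entropy.

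## 1 Introduction

A selection function is a map of type $(X\to R)\to X$. It models a player who is told which outcome each move would lead to, and who then picks a move. Escardó and Oliva [5, 6] discovered that selection functions have a product, and that this product is backward induction. The product can even be iterated infinitely often. It is then a form of bar recursion, and it solves infinite sequential games whose outcome function is continuous and discretely valued.

Finite products also exist for selection functions of type
$$\mathcal J^T_RX=(X\to R)\to TX,$$
where $T$ is a strong monad and $R$ is a $T$-algebra [7]. Bolt, Hedges and Zahn [1] asked what these products mean for games, and gave an answer for nondeterminism and games of bounded length. They also stressed that the infinite product contradicts the textbook view that backward induction needs a last round. Hedges [15] experimented with infinite nondeterministic products on discounted games, and Escardó and Oliva [8] proposed the probability monad as a model of imperfect players. In this paper $T$ is the probability monad, and we ask which infinite games backward induction can solve.

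Continuity excludes reachability objectives, parity objectives and long-run averages. For exact maximisers some such restriction is unavoidable. In finitely branching games, continuous payoffs give subgame perfect equilibria [12]. Under perfect information, bounded semicontinuous payoffs give approximate ones [9, 22], and finitely many outcomes give profiles immune to deviations at a single history [2, 9]. But there is a two-player game of perfect information with three outcomes and Borel payoffs in which even approximate subgame perfect equilibria fail to exist [10]. For general Borel payoffs, weaker objects such as correlated approximate equilibria are available [11]. The existence results we know for noisy players concern finite or discounted games [13, 20].

One might expect noise to make no difference, since the expectation of a discontinuous payoff remains discontinuous in the strategies. We prove that the right amount of noise removes the need for continuity altogether, and we determine what that amount is. Throughout, game trees are finitely branching and payoffs are bounded and Borel.

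1. Games with calm selection functions and outcomes in $\mathbb R^m$ always have equilibria. Every limit point of backward induction on truncations of the game, scored by default play, is one (Theorem 10). A bounded closed convex set in a separable Banach space can be used as the outcome set exactly when it carries a bounded strongly convex function (Theorem 14).

2. Let finitely many players with perfect recall and boundedly many moves maximise after adding i.i.d. atomless noise of unbounded support. The resulting agent quantal response equilibria [20] exist in all multistage games exactly when the noise has a square-integrable density (Theorem 19). Gaussian noise is enough, and the square of Gaussian noise is not.

3. Let finitely many players, who observe past moves, pay a convex lower semicontinuous cost for each departure from a default mixed move. Exact subgame perfect equilibria, immune to all deviations, exist in all games exactly when the cost dominates a positive multiple of relative entropy (Theorems 22 and 23). The multiple can be arbitrarily small, and simultaneous moves are allowed.

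These theorems concern noisy or costly choice. By [10], they cannot in general yield approximate subgame perfect equilibria of the unperturbed game.

The mechanism is that a bounded martingale has bounded total variance. Calm players depart from their default only in proportion to this variance. So equilibrium play stays within bounded relative entropy of default play, however long the game lasts, and on such a set of strategies every measurable payoff behaves continuously.

Several ingredients have precedents. The quadratic threshold is that of Kakutani's theorem on product measures [17]. Convex functions are used to construct martingales with a prescribed limit by Darling [4]. We also adapt ideas of Pisier [21], Tevzadze [23] and Kazamaki [18], as indicated where they occur.

**Outline.** Section 2 defines probabilistic selection functions and infinite games. Section 3 introduces calmness, proves the existence theorem and characterises the outcome sets for which it holds. Section 4 treats quantal response equilibria, and section 5 treats subgame perfect equilibria with control costs. The proofs of some supporting results are in the appendix.

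## 2 Preliminaries

### 2.1 Probabilistic selection functions

For a finite set $X$, let $\mathcal DX$ be the set of probability distributions on $X$. Throughout, $R$ is a nonempty bounded closed convex subset of a separable real Banach space. The main example is $[0,1]^m$ with the Euclidean norm. Expectations of $R$-valued functions are Bochner integrals, and they lie in $R$.

A *context* is a function $k:X\to R$. For $\mu\in\mathcal DX$ we write
$$\langle\mu,k\rangle=\sum_x\mu(x)k(x),\qquad \operatorname{Var}_\mu k=\sum_x\mu(x)\|k(x)-\langle\mu,k\rangle\|^2,\qquad \operatorname{osc}k=\max_{x,y}\|k(x)-k(y)\|.$$

A *probabilistic selection function* is an element of $\mathcal J^{\mathcal D}_RX=(X\to R)\to\mathcal DX$. Averaging makes $R$ an algebra of the finite distribution monad, so the product of [7] is available. For $\varepsilon:\mathcal J^{\mathcal D}_RX$ and a family $\delta_x:\mathcal J^{\mathcal D}_RY_x$, it is
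$$(\varepsilon\otimes\delta)(k)(x,y)=\mu(x)f_x(y),\qquad f_x=\delta_x(k(x,-)),\qquad \mu=\varepsilon\big(\lambda x.\langle f_x,k(x,-)\rangle\big).$$

### 2.2 Infinite higher-order games

Games are played on a tree in which every *partial play* $h$ has a finite nonempty set $X_h$ of moves. A game that has ended is modelled by offering a single move from then on. The infinite *plays* form a compact metrisable space $\Omega$. We write $|h|$ for the length of $h$, and $\omega|n$ for the first $n$ moves of a play $\omega$.

**Definition 1.** A *game* consists of such a tree, a Borel *outcome function* $q:\Omega\to R$, and a selection function $\varepsilon_h:\mathcal J^{\mathcal D}_RX_h$ for every partial play $h$.

A *strategy profile* is a point $\sigma$ of the compact metrisable space $\Sigma=\prod_h\mathcal DX_h$. Starting at $h$ and following $\sigma$ gives a probability measure $P^h_\sigma$ on $\Omega$, with expectation $E^h_\sigma$. We omit $h$ when it is empty.

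**Definition 2.** A profile $\sigma$ is an *equilibrium* if, for every partial play $h$,
$$\sigma_h=\varepsilon_h\big(\lambda x.\,E^{hx}_\sigma q\big).$$

This is the probabilistic form of the equilibrium condition used in [1, 6]. We call $Y_h=E^h_\sigma q$ the *value* at $h$, and write $Y_{h-}$ for the context $\lambda x.Y_{hx}$. Note that $Y_h=\langle\sigma_h,Y_{h-}\rangle$.

Suppose that $q$ depends only on the first $n$ moves. Then the equilibrium condition determines $\sigma_h$ for $|h|<n$ by backward induction. Unfolding the product shows that the first $n$ moves have the law
$$\Big(\bigotimes_{|h|<n}\varepsilon_h\Big)(q).$$
For discontinuous $q$ there may be no equilibrium.

**Example 3.** In each round a single player may stop or continue. Stopping in round $n$ pays $1-1/n$, and never stopping pays $0$. Suppose she maximises, breaking ties in any way.

If from some round she has a positive probability of never stopping, then the value of continuing tends to $0$. She then stops with certainty in every sufficiently late round, a contradiction. So she stops almost surely from every round. But then continuing is always strictly better, and she never stops.

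### 2.3 Relative entropy

We write $\mathrm{KL}(P\|Q)$ for relative entropy, and use the following standard facts [14]. It is lower semicontinuous, and on $\Omega$ it is the supremum of the relative entropies of the finite marginals. The chain rule gives
$$\mathrm{KL}(P^h_\sigma\|P^h_\rho)=E^h_\sigma\sum_{n\ge|h|}\mathrm{KL}(\sigma_{\omega|n}\|\rho_{\omega|n}).\tag{1}$$
Restricting to the partition generated by an event $A$ gives
$$P(A)\log\frac1{Q(A)}\le \mathrm{KL}(P\|Q)+\log2.\tag{2}$$
In particular, finite relative entropy implies absolute continuity.

Given a profile $\nu$, the $n$th *truncation* of $q$ is
$$q^{[n]}(\omega)=E_\nu^{\omega|n}q.$$
It depends only on the first $n$ moves. By Lévy's martingale convergence theorem, $E^h_\nu\|q^{[n]}-q\|\to0$ for every $h$.

**Lemma 4.** *Fix $h$ and $\nu$. Suppose that $\sigma^n\to\sigma$ in $\Sigma$, that $\mathrm{KL}(P^h_{\sigma^n}\|P^h_\nu)\le K<\infty$ for all $n$, and that $q_n,q$ are outcome functions with $E^h_\nu\|q_n-q\|\to0$. Then $E^h_{\sigma^n}q_n\to E^h_\sigma q$.*

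*Proof.* The finite marginals converge, so $\mathrm{KL}(P^h_\sigma\|P^h_\nu)\le K$ as well. Let $P$ be any of the measures $P^h_{\sigma^n}$ or $P^h_\sigma$, and let $0<\eta<1$. If outcome functions $f,g$ satisfy $E^h_\nu\|f-g\|\le\eta^2$, then $P^h_\nu(\|f-g\|>\eta)\le\eta$. By (2),
$$\int\|f-g\|\,dP\le e(\eta):=\eta+\operatorname{diam}(R)\frac{K+\log2}{\log(1/\eta)}.$$
Choose a truncation $g$ of $q$ with $E^h_\nu\|q-g\|\le\eta^2/2$. The bound applies to $f=q$, and to $f=q_n$ for large $n$. Since $g$ depends on finitely many moves, $E^h_{\sigma^n}g\to E^h_\sigma g$. Hence
$$\limsup_n\|E^h_{\sigma^n}q_n-E^h_\sigma q\|\le2e(\eta),$$
and $e(\eta)\to0$ as $\eta\to0$. ∎

## 3 Calm selection functions

The player in Example 3 reacts decisively to arbitrarily small stakes. The following condition rules this out.

**Definition 5 (Calm selection functions).** A family $(\varepsilon_h)$ is *calm* if each $\varepsilon_h$ is continuous, and there are a *default* profile $\nu$ and a constant $C$ such that, for all $h$ and all contexts $k$,
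$$\mathrm{KL}(\varepsilon_h(k)\|\nu_h)\le C\operatorname{Var}_{\varepsilon_h(k)}k.\tag{3}$$

A calm player follows her default whenever nothing is at stake. She need not maximise anything. A chance move is a constant selection function, and satisfies (3) trivially. For players who tremble, a Lipschitz bound at the constant contexts is enough.

**Proposition 6.** *If $\varepsilon_h(k)(x)\ge a>0$ and $\|\varepsilon_h(k)-\nu_h\|_1\le L\operatorname{osc}k$ for all $k$ and $x$, then (3) holds at $h$ with $C=2L^2/a^2$.*

For example, let $R=[0,1]^m$, and write $k^i$ for the $i$th coordinate of $k$. The *logit* selection functions $\varepsilon(k)(x)\propto e^{\beta k^i(x)}$ are calm when the precision $\beta$ and the number of moves are bounded.

We also need a condition on the outcomes.

**Definition 7 (Quadratic outcome set).** $R$ is *quadratic* if it carries a bounded strongly convex function, that is, a bounded convex $\Psi:R\to\mathbb R$ with
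$$\Psi\Big(\frac{r+s}2\Big)+\|r-s\|^2\le\frac{\Psi(r)+\Psi(s)}2\qquad\text{for all }r,s\in R.$$

Put $r=\langle\mu,k\rangle$ and $s=k(x)$, average over $x$, and apply Jensen's inequality on the left. This gives
$$2\operatorname{Var}_\mu k\le\langle\mu,\Psi\circ k\rangle-\Psi(\langle\mu,k\rangle).\tag{4}$$
Summing (4) bounds the expected total variance of any martingale in $R$ on a finite tree.

**Example 8.** In a Hilbert space every $R$ is quadratic, with $\Psi(r)=4\|r\|^2$.

The unit ball of $\ell^p$ is not quadratic for $2<p<\infty$. Indeed, the martingale that successively sets $n$ coordinates to $\pm n^{-1/p}$ has total variance $n^{1-2/p}$.

For infinitely many players with stakes $s_i\to0$, take the box $\prod_i[0,s_i]$ in $c_0$. The same two arguments show that it is quadratic exactly when $\sum_is_i^2<\infty$.

**Lemma 9.** *Let $(\varepsilon_h)$ be calm and $R$ quadratic. There is a constant $K$ such that every equilibrium $\sigma$ of every outcome function satisfies $\mathrm{KL}(P^h_\sigma\|P^h_\nu)\le K$ for all $h$.*

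*Proof.* By (3) and (4), at every partial play $g$,
$$\mathrm{KL}(\sigma_g\|\nu_g)\le\frac C2\big(\langle\sigma_g,\Psi\circ Y_{g-}\rangle-\Psi(Y_g)\big).$$
Substitute this into (1). The expectations telescope, so we may take $K=\frac C2(\sup\Psi-\inf\Psi)$. ∎

Write $q_n\to q$ if $E^h_\nu\|q_n-q\|\to0$ for every $h$. Enumerate the partial plays as $h_1,h_2,\dots$. Then this is $L^1$ convergence for the measure $\sum_j2^{-j}P^{h_j}_\nu$, so outcome functions modulo null sets form a complete metric space.

**Theorem 10.** *Let $(\varepsilon_h)$ be calm and $R$ quadratic.*

1. *Every Borel outcome function $q$ has an equilibrium. More precisely, each truncation $q^{[n]}$ has a unique equilibrium $\sigma^n$, given by backward induction, and every limit point of $(\sigma^n)$ is an equilibrium of $q$.*
2. *If $q_n\to q$, each $\sigma^n$ is an equilibrium of $q_n$, and $\sigma^n\to\sigma$, then $\sigma$ is an equilibrium of $q$.*
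3. *The outcome functions with a unique equilibrium form a dense $G_\delta$ set. For these, the whole sequence in part 1 converges.*

*Proof.* We start with part 2. Lemma 9 lets us apply Lemma 4 at every partial play $hx$, so $E^{hx}_{\sigma^n}q_n\to E^{hx}_\sigma q$. By continuity of $\varepsilon_h$,
$$\sigma_h=\lim_n\varepsilon_h\big(\lambda x.E^{hx}_{\sigma^n}q_n\big)=\varepsilon_h\big(\lambda x.E^{hx}_\sigma q\big).$$

For part 1, consider the outcome function $q^{[n]}$. When $|h|\ge n$ the context at $h$ is constant, so by (3) the equilibrium condition there says $\sigma_h=\nu_h$. Backward induction determines the remaining choices. Since $\Sigma$ is compact, the sequence $(\sigma^n)$ has limit points. Since $q^{[n]}\to q$, part 2 shows that they are equilibria of $q$.

For part 3, apply part 2 to a constant sequence to see that the equilibria of $q$ are unaffected by changes on a null set. Fix a metric on $\Sigma$. By part 2 and compactness, the outcome functions whose equilibrium set has diameter at least $1/j$ form a closed set. So those with a unique equilibrium form a $G_\delta$ set. It contains all truncations, and is therefore dense. A sequence in a compact metric space with only one limit point converges. ∎

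Under a Lipschitz condition, the finite products converge for every continuous outcome function, without any discreteness assumption on $R$.

**Proposition 11.** *Let $R$ lie in a Hilbert space. Suppose there are $a,L>0$ such that $\varepsilon_h(k)(x)\ge a$ and $\|\varepsilon_h(k)-\varepsilon_h(k')\|_1\le L\operatorname{osc}(k-k')$ for all $h,k,k',x$. Then every continuous outcome function has a unique equilibrium.*

For discontinuous outcome functions the infinite product can be multi-valued.

**Example 12.** Two logit players of precision $5$ alternately choose whether to stop. Whoever stops gets $0$ and the other gets $1$. If nobody stops, both get $0$.

A mover whose continuation value is $y$ stops with probability $s(y)=1/(1+e^{5y})$. So the game ends almost surely, and her opponent's value is $T(y)=1-y(1-s(y))$. Any sequence in $[0,1]$ with $y_n=T(y_{n+1})$ therefore gives an equilibrium. The map $T$ sends $[0,1/5]$ into $[17/20,1]$, and sends the latter interval into the former. It thus has an orbit of period two, which gives two equilibria.

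Theorem 10 also applies, approximately, to the nondeterministic selection functions of [1]. Let $\delta_h$ send each context to a nonempty subset of $X_h$. Call a move *$\eta$-acceptable* in a context $k$ if it belongs to $\delta_h(k')$ for some $k'$ with $\|k-k'\|_\infty<\eta$.

**Corollary 13.** *Let $R$ be quadratic and $\sup_h|X_h|<\infty$. Suppose that for each $h$ some move belongs to $\delta_h(k)$ for all constant $k$. Then for every Borel $q$ and $0<\eta<1$ there is a profile $\sigma$ which, at every $h$, puts probability at least $1-\eta$ on moves that are $\eta$-acceptable in $\lambda x.E^{hx}_\sigma q$.*

We now show that the condition on $R$ cannot be weakened.

**Theorem 14.** *Every game with calm selection functions and outcomes in $R$ has an equilibrium if and only if $R$ is quadratic.*

*Proof.* One direction is Theorem 10. Suppose $R$ is not quadratic, and rescale so that $\operatorname{diam}R\le1$. We build a game in which the play reveals its own value, and then diagonalise.

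*Step 1: a martingale of infinite energy.* This step follows Pisier's construction of convex functions from martingales [21]. A *dyadic martingale* is a sequence $M_t=M_0+\sum_{s\le t}u_sd_s$ in $R$, where $M_0$ is constant, the $u_s$ are independent fair signs, and $d_s$ depends only on $u_1,\dots,u_{s-1}$. Its *energy* is $\sum_s\|d_s\|^2$.

Let $V(r)$ be the supremum of the expected energy over finite dyadic martingales starting at $r$. Prefixing one step gives
$$V\Big(\frac{r+s}2\Big)\ge\frac{\|r-s\|^2}4+\frac{V(r)+V(s)}2.$$
A bounded midpoint-convex function is convex. So if $V$ were bounded, $\Psi=-4V$ would make $R$ quadratic. Hence $V$ is unbounded.

It follows that for every $L$, some finite dyadic martingale has energy greater than $L$ with probability at least $1/2$. Suppose this fails for some $L$. Cut any finite dyadic martingale each time the energy since the previous cut exceeds $L$. Each piece has energy at most $L+1$. What follows a cut is, conditionally, another dyadic martingale, so the probability of at least $j$ cuts is at most $2^{-j}$. This gives $V\le2(L+1)$, a contradiction.

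For $j\ge1$ choose such a martingale $M^j$ with $L=4^j$. Run these one after another on independent signs. Let $M_t$ be the convex combination of their current positions with weights $2^{-j}$. This is a dyadic martingale in $R$, and it converges uniformly to some $M_\infty$. Write $b_t=\|d_t\|\le1/2$ and $B_n=\sum_{t\le n}b_t^2$. Each $M^j$ independently contributes more than $1$ to the energy with probability at least $1/2$. So $B_n\to\infty$ almost surely.

*Step 2: the game.* The move in round $t$ is a pair of signs $(u_t,v_t)$, and the $u_t$ drive $M$. Let $A$ be the Borel set of plays on which
$$B_n\to\infty\qquad\text{and}\qquad B_n^{-1}\sum_{t\le n}b_tv_t\to0.$$
Choose distinct $r_0,r_1\in R$ and a bounded linear functional $\varphi$ with $\varphi(r_1-r_0)=1$. Set
$$q=\tfrac12M_\infty+\tfrac12\big(r_0+\mathbf 1_A(r_1-r_0)\big).$$
For $|h|=t-1$, let $p_h(k)$ be the point of $[0,1]$ nearest to $\varphi\big(2k(1,1)-M_{t-1}-d_t-r_0\big)$. Under $\varepsilon_h(k)$, let $u_t$ be fair, and let $v_t$ be independent of $u_t$ with mean
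$$\bar v_t=p_h(k)\min(b_t,\operatorname{osc}k).$$
These selection functions are continuous. They are calm by Proposition 6, with uniform default, $a=1/8$ and $L=1$.

*Step 3: there is no equilibrium.* Suppose $\sigma$ is one, and put $Z_h=P^h_\sigma(A)$. The $u_t$ remain fair, so the context at $h$ sends $x=(u,v)$ to
$$k(x)=\tfrac12(M_{t-1}+ud_t)+\tfrac12\big(r_0+Z_{hx}(r_1-r_0)\big).$$
Write $p_t=p_h(k)$ and $z_t=\operatorname{osc}Z_{h-}$, where $h=\omega|(t-1)$. Then $p_t=Z_{h(1,1)}$ and $\operatorname{osc}k\ge b_t-z_t$. Hence $|\bar v_t-p_tb_t|\le z_t$.

The martingale $Z$ is bounded, and its conditional variance in round $t$ is at least $z_t^2/16$. So $\sum_tz_t^2<\infty$ almost surely. Lévy's theorem then gives $p_t\to\mathbf 1_A$. By Cauchy–Schwarz, $\sum_{t\le n}b_tz_t=o(B_n)$. Therefore, almost surely,
$$B_n^{-1}\sum_{t\le n}b_t\bar v_t\to\mathbf 1_A.$$

The martingale $\sum_tb_t(v_t-\bar v_t)/(1+B_t)$ is bounded in $L^2$, because $\sum_tb_t^2/(1+B_t)^2\le1$. By Kronecker's lemma we may replace $\bar v_t$ by $v_t$ in the last display. So the limit in the definition of $A$ is almost surely $1$ on $A$ and $0$ off $A$. Both cases contradict that definition. ∎

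## 4 Relation to quantal response equilibria

We next ask whether calmness is necessary. For smooth versions of $\arg\max$ it is.

**Definition 15 (Smoothed maximiser).** A continuous map $\varepsilon:\mathbb R^X\to\mathcal DX$ is a *smoothed maximiser* if:

- its values have full support;
- it takes the same value $\nu$ at all constant contexts;
- there is a function $c:\mathcal DX\to[0,\infty]$ with $c(\nu)=0$ such that $\varepsilon(k)$ maximises $\langle\mu,k\rangle-c(\mu)$ for every $k$.

An *$\varepsilon$-game* has $X_h=X$, finitely many players and bounded Borel payoffs $q:\Omega\to\mathbb R^m$. Each partial play $h$ belongs to a player $i$, and $\varepsilon_h(k)=\varepsilon(k^i)$.

If $c$ fails to grow quadratically around $\nu$, a player can bring about an unlikely event almost for free.

**Lemma 16.** *Suppose $\inf_{\mu\ne\nu}c(\mu)/\|\mu-\nu\|_1^2=0$. Then there are consecutive finite blocks of rounds $I_1,I_2,\dots$, distributions $\mu_j$, and events $A_j$ depending only on the moves in $I_j$, such that*
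$$|I_j|\,c(\mu_j)\le4^{-j},\qquad \mu_j^{\otimes I_j}(A_j)\ge1-4^{-j},\qquad \nu^{\otimes I_j}(A_j)\le4^{-j}.$$

*Proof.* Let $\eta=4^{-j}$. Choose $\mu_j\neq\nu$ with $c(\mu_j)\le\eta^2d^2/2$, where $d=\|\mu_j-\nu\|_1/2$. Choose $S\subseteq X$ with $\mu_j(S)-\nu(S)=d$. Give $I_j$ the length $\lceil1/(\eta d^2)\rceil\le2/(\eta d^2)$, which yields the first bound.

Let $A_j$ be the event that the frequency of $S$ in the block exceeds $\nu(S)+d/2$. By Chebyshev's inequality, both error probabilities are at most $1/(|I_j|d^2)\le\eta$. ∎

**Theorem 17.** *For a smoothed maximiser $\varepsilon$, the following are equivalent.*

1. *There is an $L$ such that $\|\varepsilon(k)-\nu\|_1\le L\operatorname{osc}k$ for all $k$.*
2. *Every $\varepsilon$-game has an equilibrium.*
3. *Every one-player $\varepsilon$-game whose payoff is the indicator of an open set has an equilibrium.*

*Proof.* $1\Rightarrow2$: Take $R$ to be a cube containing the payoffs. By compactness, the probabilities $\varepsilon(k^i)(x)$ are bounded away from zero. Apply Proposition 6 and Theorem 10.

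$2\Rightarrow3$ is immediate.

$3\Rightarrow1$: Suppose condition 1 fails. Comparing $\mu=\varepsilon(k)$ with $\nu$ in the maximisation gives
$$c(\mu)\le\langle\mu-\nu,k\rangle\le\|\mu-\nu\|_1\operatorname{osc}k.$$
So Lemma 16 applies. Let $q$ be the indicator of the open set $\bigcup_jA_j$, and suppose it has an equilibrium $\sigma$ with values $Y$. For every $h$ and $\mu$,
$$Y_h\ge\langle\sigma_h,Y_{h-}\rangle-c(\sigma_h)\ge\langle\mu,Y_{h-}\rangle-c(\mu).$$
Iterate this from $h$, using $\nu$ until some later block $I_j$ and $\mu_j$ within that block. Values are nonnegative, and they equal $1$ once $A_j$ has occurred. So $Y_h\ge1-2\cdot4^{-j}$ for all large $j$.

Thus $Y_h=1$ for every $h$. All contexts are then constant, so $\sigma_h=\nu$ everywhere. But this gives $E_\sigma q\le\sum_j4^{-j}<1$, a contradiction. ∎

Quantal response equilibrium is usually defined under imperfect information, and our existence theorem extends to that setting. In a *multistage game*, the partial plays of each length are partitioned into *information sets*, whose members have the same moves. Each information set belongs to one of finitely many owners. Chance counts as an owner with singleton information sets and constant selection functions of full support.

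We identify an information set $I$ with the event that play passes through it. We write $Ix$ for the event that, in addition, $x$ is played there. *Perfect recall* means that if $I\ne J$ have the same owner and $I$ is no later than $J$, then either $I\cap J=\varnothing$ or $J\subseteq Ix$ for some $x$.

Selection functions, defaults and strategies are now indexed by information sets. An equilibrium is a profile of full support with
$$\sigma_I=\varepsilon_I\big(\lambda x.\,E_\sigma[q\mid Ix]\big)\qquad\text{for all }I.$$

**Proposition 18.** *Let $R\subseteq\mathbb R^m$. A multistage game with perfect recall and a Borel outcome function has an equilibrium if its selection functions are calm and their values have full support.*

Let $F$ be an atomless law on $\mathbb R$, and let $(\xi_x)_{x\in X}$ be independent with law $F$. Define
$$\varepsilon^F(k)(x)=\Pr\big(k(x)+\xi_x>k(y)+\xi_y\text{ for all }y\ne x\big).$$
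An equilibrium in which every player applies $\varepsilon^F$ to her own payoff is an *agent quantal response equilibrium* with noise $F$ [20].

**Theorem 19.** *Let $F$ be atomless with unbounded support. The following are equivalent.*

1. *$F$ has a square-integrable density.*
2. *Every multistage game with perfect recall, finitely many players, $\sup_h|X_h|<\infty$ and bounded Borel payoffs has an agent quantal response equilibrium with noise $F$.*
3. *Such an equilibrium exists in every one-player game of perfect information with two moves per round whose payoff is the indicator of an open set.*

*Proof.* We first check that $\varepsilon^F$ is a smoothed maximiser. It is continuous because ties have probability zero. Its values have full support because $F$ has unbounded support, and it is uniform on constant contexts.

The cost comes from the usual convex duality [16]. Put
$$W(k)=E\big[\max_x(k(x)+\xi_x)-\max_x\xi_x\big],\qquad c(\mu)=\sup_{k'}\big(\langle\mu,k'\rangle-W(k')\big)\ge0.$$
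The integrand defining $W$ is bounded, and $W(k')\ge W(k)+\langle\varepsilon^F(k),k'-k\rangle$. Hence, for every $\mu$,
$$\langle\varepsilon^F(k),k\rangle-c(\varepsilon^F(k))=W(k)\ge\langle\mu,k\rangle-c(\mu).$$
Taking $k=0$ also shows that $c$ vanishes at the uniform distribution.

$1\Rightarrow2$: If $F$ has density $f\in L^2$, then for $x\ne y$ the difference $\xi_x-\xi_y$ has a density bounded by $\|f\|_2^2$. The winning moves for $k$ and $k'$ can differ only if some $\xi_x-\xi_y$ lies between $k(y)-k(x)$ and $k'(y)-k'(x)$. Therefore
$$\|\varepsilon^F(k)-\varepsilon^F(k')\|_1\le|X|^2\|f\|_2^2\operatorname{osc}(k-k').$$
Payoffs and the number of moves are bounded, so the players' probabilities are uniformly bounded away from zero. Apply Propositions 6 and 18.

$2\Rightarrow3$ is immediate.

$3\Rightarrow1$: Apply Theorem 17 with $X=\{0,1\}$. For $k=(0,t)$ and $t>0$ we obtain
$$\Pr(|\xi_0-\xi_1|<t)=\|\varepsilon^F(k)-\nu\|_1\le Lt.$$
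The probability densities $f_t(s)=F([s,s+t))/t$ therefore satisfy
$$\|f_t\|_2^2=t^{-2}E\big(t-|\xi_0-\xi_1|\big)_+\le L.$$
As $t\to0$ their laws converge weakly to $F$. So $|\int g\,dF|\le\sqrt L\,\|g\|_2$ for every continuous $g$ of compact support, and $F$ has a density in $L^2$. ∎

Thus logit and probit equilibria exist in all these games, at every fixed noise level. The $\chi^2$ law with one degree of freedom has a density of order $s^{-1/2}$ at zero, so existence fails for it. We do not settle the case of square-integrable noise with bounded support.

## 5 Relation to subgame perfect equilibria

Definition 2 constrains one round at a time. For discontinuous payoffs this is weaker than optimality against all deviations. We now treat players who optimise over entire strategies and pay the cost $c$, in the manner of the control costs of [3, 19].

We also allow simultaneous moves. There are $m$ players, $X_h=\prod_iX^i_h$, and all past moves are observed. Players randomise independently, so $\sigma_h$ is the product of distributions $\sigma^i_h\in\mathcal DX^i_h$.

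**Definition 20 (Control costs).** A *control cost* with default $\nu\in\mathcal DX$ is a convex lower semicontinuous function $c:\mathcal DX\to[0,\infty]$ with $c(\nu)=0$. Given control costs $c^i_h$ and bounded Borel payoffs $q^i$, put
$$U^i_h(\sigma)=E^h_\sigma\Big[q^i-\sum_{t\ge|h|}c^i_{\omega|t}(\sigma^i_{\omega|t})\Big].$$
A profile $\sigma$ is a *subgame perfect equilibrium* if $U^i_h(\sigma)\ge U^i_h(\pi^i,\sigma^{-i})$ for all $h$, all $i$ and all strategies $\pi^i$.

A player who does not move at $h$ has a single option of cost zero. Chance is a player whose cost is infinite away from the default.

The difficulty is that a player might deviate forever, provoking the others into a reaction of unbounded entropy. The next lemma excludes this when she reverts to her default. It is a discrete counterpart of the stability of BMO martingales under changes of measure [18].

**Lemma 21.** *Let $K>0$, and suppose $\mathrm{KL}(P^h_\sigma\|P^h_\nu)\le K$ for all $h$. Then $\rho=(\nu^i,\sigma^{-i})$ satisfies $\mathrm{KL}(P^h_\rho\|P^h_\nu)\le12Ke^{2K}$ for all $h$.*

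*Proof.* Put $\kappa_g=\sum_j\mathrm{KL}(\sigma^j_g\|\nu^j_g)$. By (1), $\kappa_g\le K$ for every $g$. Let $A_h$ be the event $\sum_{t\ge|h|}\kappa_{\omega|t}\le2K$. Markov's inequality gives $P^h_\sigma(A_h)\ge1/2$.

The profiles $\sigma$ and $\rho$ differ only for player $i$, so (1) also gives $\mathrm{KL}(P^h_\sigma\|P^h_\rho)\le K$. By (2),
$$P^h_\rho(A_h)\ge\gamma:=e^{-2K}/4\qquad\text{for every }h.$$

Cut the play after each round in which the sum of $\kappa$ since the previous cut exceeds $2K$. Each piece contributes at most $3K$. Under $\rho$, each new piece is the last with conditional probability at least $\gamma$. Hence $E^h_\rho\sum_{t\ge|h|}\kappa_{\omega|t}\le3K/\gamma$. Since $\mathrm{KL}(\rho_g\|\nu_g)\le\kappa_g$, the claim follows from (1). ∎

**Theorem 22.** *Consider a game with finitely many players, observed moves, bounded Borel payoffs and control costs. Suppose there is a $\tau>0$ such that $c^i_h\ge\tau\,\mathrm{KL}(-\|\nu^i_h)$ for all $i$ and $h$. Then the game has a subgame perfect equilibrium.*

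*Proof.* After shifting payoffs and rescaling both payoffs and costs, we may assume that payoffs lie in $[0,1]$.

*Step 1: backward induction.* Given values $Y_{hx}\in[0,1]^m$, consider the one-round game in which player $i$ receives $\langle\sigma_h,Y^i_{h-}\rangle-c^i_h(\sigma^i_h)$. Best-response sets are nonempty and convex. Lower semicontinuity of the costs gives them a closed graph. So the game has a Nash equilibrium by Kakutani's fixed point theorem. Its payoffs $Y_h$ satisfy, for every $i$ and every $\mu\in\mathcal DX^i_h$,
$$Y^i_h=\langle\sigma_h,Y^i_{h-}\rangle-c^i_h(\sigma^i_h)\ \ge\ \langle\mu\otimes\sigma^{-i}_h,Y^i_{h-}\rangle-c^i_h(\mu).\tag{5}$$
Taking $\mu=\nu^i_h$ shows that $Y_h\in[0,1]^m$.

For each $n$, let $\sigma^n$ play the default from length $n$ onwards, with values $Y^n$ given there by $q^{[n]}$. Extend $\sigma^n$ and $Y^n$ backwards by choosing one-round equilibria. Then (5) holds at every partial play.

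*Step 2: entropy bounds.* Fix $i$, and put $\rho^n=(\nu^i,\sigma^{n,-i})$. Iterating the equality in (5) shows that $Y^{n,i}_h$ is player $i$'s expected truncated payoff minus her expected future cost. That cost is therefore at most $1$. Iterating the inequality with the default, we also obtain
$$E^h_{\rho^n}(q^i)^{[n]}\le Y^{n,i}_h\le E^h_{\sigma^n}(q^i)^{[n]}.\tag{6}$$
Summing the cost bounds over the players and using (1) gives
$$\mathrm{KL}(P^h_{\sigma^n}\|P^h_\nu)\le m/\tau\qquad\text{for all }h\text{ and }n.$$
By Lemma 21, the quantities $\mathrm{KL}(P^h_{\rho^n}\|P^h_\nu)$ are uniformly bounded too.

*Step 3: the limit.* Pass to a subsequence along which $\sigma^n\to\sigma$ and $Y^n_h\to Y_h$ for every $h$. The inequality between the outer terms of (5) passes to the limit. Lower semicontinuity gives
$$Y^i_h\le\langle\sigma_h,Y^i_{h-}\rangle-c^i_h(\sigma^i_h),$$
and the choice $\mu=\sigma^i_h$ gives the reverse inequality. So $(\sigma,Y)$ satisfies (5). Put $\rho=(\nu^i,\sigma^{-i})$. Applying Lemma 4 to (6) gives
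$$E^h_\rho q^i\le Y^i_h\le E^h_\sigma q^i\qquad\text{for all }h.\tag{7}$$

*Step 4: optimality.* Fix $h$. For a profile $\pi$, write $C_t(\pi)=\sum_{|h|\le s<t}c^i_{\omega|s}(\pi^i_{\omega|s})$. The equality in (5) and the upper bound in (7) give
$$Y^i_h=E^h_\sigma\big[Y^i_{\omega|t}-C_t(\sigma)\big]\le E^h_\sigma\big[q^i-C_t(\sigma)\big].$$
By monotone convergence, $Y^i_h\le U^i_h(\sigma)$.

Now let $\pi=(\pi^i,\sigma^{-i})$ be any deviation. We may assume its expected cost from $h$ is finite. By (1) and the hypothesis on costs, $\mathrm{KL}(P^h_\pi\|P^h_\rho)$ is then finite. So $P^h_\pi$ is absolutely continuous with respect to $P^h_\rho$. Lévy's theorem says that $E^{\omega|t}_\rho q^i\to q^i(\omega)$ almost surely under $P^h_\rho$, and hence also under $P^h_\pi$. The inequality in (5) and the lower bound in (7) now give
$$Y^i_h\ge E^h_\pi\big[Y^i_{\omega|t}-C_t(\pi)\big]\ge E^h_\pi\big[E^{\omega|t}_\rho q^i-C_t(\pi)\big]\longrightarrow U^i_h(\pi).$$
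Therefore $U^i_h(\sigma)\ge U^i_h(\pi)$. ∎

Up to a constant factor, relative entropy is the least cost with this effect.

**Theorem 23.** *Let $c$ be a control cost on a finite set $X$, with default $\nu$. The following are equivalent.*

1. *$c\ge\tau\,\mathrm{KL}(-\|\nu)$ for some $\tau>0$.*
2. *Every game with finitely many players, observed moves and bounded Borel payoffs, in which each mover chooses from $X$ at cost $c$, has a subgame perfect equilibrium.*
3. *Every such one-player game has an optimal strategy.*

*Proof.* Theorem 22 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. Suppose condition 1 fails.

First assume that some $\mu$ of finite cost gives positive probability to a move $x$ with $\nu(x)=0$. Choose $G$ with $G\mu(x)/2>c(\mu)$. Pay $G(1-2^{-n})$ if $x$ is first played in round $n\ge1$, and $0$ if it is never played. Playing $\mu$ once and then $\nu$ earns a positive amount. So an optimal strategy would play $x$ with positive probability. Delaying that strategy by one round of $\nu$ keeps its cost and strictly raises its payoff. Hence no strategy is optimal.

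Otherwise every $\mu$ of finite cost is supported within the support of $\nu$. For such $\mu$ we have $\mathrm{KL}(\mu\|\nu)\le\|\mu-\nu\|_1^2/a$, where $a$ is the least positive value of $\nu$. So Lemma 16 applies. Pay $1-1/j$ if $A_j$ is the last of the events $A_1,A_2,\dots$ to occur, and $0$ if there is no last one. Every strategy earns less than $1$. Playing $\mu_j$ in block $I_j$ and $\nu$ elsewhere earns an amount that tends to $1$ as $j\to\infty$. Again no strategy is optimal. ∎

## 6 Appendix: Proofs

*Proof of Proposition 6.* Taking $k$ constant shows that $\nu_h(x)\ge a$. Let $\mu=\varepsilon_h(k)$. From $\log t\le t-1$ we get
$$\mathrm{KL}(\mu\|\nu_h)\le\sum_x\frac{(\mu(x)-\nu_h(x))^2}{\nu_h(x)}\le\frac{L^2}a(\operatorname{osc}k)^2.$$
Choose $x,y$ attaining $\operatorname{osc}k$. The squared distances of $k(x)$ and $k(y)$ from any point sum to at least $(\operatorname{osc}k)^2/2$. Hence
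$$\operatorname{Var}_\mu k\ge\frac a2(\operatorname{osc}k)^2.\tag{8}$$
Combining the two bounds gives the claim. ∎

*Proof of Proposition 11.* The hypothesis makes each $\varepsilon_h$ continuous and gives it a single value on constant contexts. So an equilibrium exists by Proposition 6 and Theorem 10. For uniqueness we use a small-oscillation estimate in the style of Tevzadze [23].

Put $\eta=a/(8L)$. By uniform continuity, choose $n$ such that $q$ varies by at most $\eta$ among plays with the same first $n$ moves. Let $\sigma,\sigma'$ be equilibria with values $Y,Y'$. Put
$$\Delta=Y-Y',\qquad M=\sup_{|h|\ge n}\|\Delta_h\|\le\eta.$$

Fix $h$ with $|h|\ge n$, and write $s=\operatorname{osc}\Delta_{h-}$ and $t=\operatorname{osc}Y_{h-}$. We have
$$\Delta_h=\langle\sigma_h,\Delta_{h-}\rangle+\langle\sigma_h-\sigma'_h,Y'_{h-}\rangle.$$
The last term has norm at most $Ls(s+t)$, and the other two have norm at most $M$. The Hilbert space variance identity and (8) give
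$$\|\Delta_h\|^2\le\langle\sigma_h,\|\Delta_{h-}\|^2\rangle-\frac a2s^2+2MLs(s+t).$$
Since $2ML\le a/4$, the last two terms sum to at most
$$-\frac a4s^2+2MLst\le\frac{4M^2L^2}at^2\le\frac{8M^2L^2}{a^2}\operatorname{Var}_{\sigma_h}Y_{h-}.$$

Iterate under $P^h_\sigma$. By continuity of $q$, $\Delta_g\to0$ uniformly as $|g|\to\infty$. The expected sum of the variances is $E^h_\sigma\|q-Y_h\|^2\le\eta^2$. Taking the supremum over $h$ gives
$$M^2\le\frac{8L^2\eta^2}{a^2}M^2=\frac{M^2}8.$$
So $M=0$, and the two profiles agree from length $n$ onwards. Backward induction shows that they agree everywhere. ∎

*Proof of Corollary 13.* Let $x_h$ be accepted in all constant contexts, and let $[x_h]$ be the point mass at it. Put
$$w_x(k)=\max\big(0,\ \eta-\operatorname{dist}(k,\{k':x\in\delta_h(k')\})\big),$$
with $w_x=0$ if the set is empty. These functions are continuous, and $w_x(k)>0$ exactly when $x$ is $\eta$-acceptable in $k$. Their sum is at least $\eta$, so they normalise to a continuous map $w$ into $\mathcal DX_h$.

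Let $\theta=\min(1,\operatorname{osc}k/\eta)$, let $u_h$ be the uniform distribution, and define
$$\varepsilon_h(k)=(1-\eta)\big((1-\theta)[x_h]+\theta\,w(k)\big)+\eta\,u_h.$$
If $\theta<1$, then $k$ is at distance less than $\eta$ from a constant context, so $x_h$ is $\eta$-acceptable. Thus $\varepsilon_h(k)$ always puts probability at least $1-\eta$ on $\eta$-acceptable moves. The family is calm by Proposition 6, with $a=\eta/\sup_h|X_h|$ and $L=2/\eta$. Take an equilibrium from Theorem 10. ∎

*Proof of Proposition 18.* We first bound the entropy of any equilibrium $\sigma$ of any outcome function $q$. Let $k_I(x)=E_\sigma[q\mid Ix]$. Let $D_I$ be the function equal to $k_I(x)-\langle\sigma_I,k_I\rangle$ on $Ix$, and to $0$ outside $I$. Conditionally on $I$, the move made there has law $\sigma_I$. Hence
$$E_\sigma D_I=0,\qquad E_\sigma[q\cdot D_I]=E_\sigma\|D_I\|^2=P_\sigma(I)\operatorname{Var}_{\sigma_I}k_I.$$

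Suppose $I\neq J$ have the same owner, with $I$ no later than $J$. By perfect recall, $D_I$ is constant on $J$. So $D_I$ and $D_J$ are orthogonal in $L^2(P_\sigma)$. Summing over the information sets of one owner, Bessel's inequality gives
$$\sum_IP_\sigma(I)\operatorname{Var}_{\sigma_I}k_I\le E_\sigma\|q-E_\sigma q\|^2\le(\operatorname{diam}R)^2.$$
If there are $N$ owners, (1) and (3) now give
$$\mathrm{KL}(P_\sigma\|P_\nu)\le CN(\operatorname{diam}R)^2.\tag{9}$$

Next we solve the truncations. Since $R$ is compact, each $\varepsilon_I$ takes values in a compact convex set
$$S_I=\{\mu:\mu(x)\ge a_I\text{ for all }x\}$$
with $a_I>0$. Consider $q^{[n]}$ and an information set $I$ of length at least $n$. Given $I$, the move at $I$ is independent of the earlier moves. So the context there is constant, and we put $\sigma_I=\nu_I$. Finitely many information sets remain. The equilibrium equations define a continuous self-map of the product of their sets $S_I$. Brouwer's theorem gives an equilibrium $\sigma^n$ of $q^{[n]}$.

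Pass to a subsequence with $\sigma^n\to\sigma$. Then $\sigma_I\in S_I$ for every $I$, so $P_{\sigma^n}(Ix)\to P_\sigma(Ix)>0$. By (9) we may apply Lemma 4 at the root to the functions $\mathbf 1_{Ix}q^{[n]}$, which take values in the convex hull of $R\cup\{0\}$. It follows that
$$E_{\sigma^n}[q^{[n]}\mid Ix]\to E_\sigma[q\mid Ix].$$
By continuity of each $\varepsilon_I$, the profile $\sigma$ is an equilibrium of $q$. ∎
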